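# Performance of directed leader-follower lattices with few informed followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-integrator followers that run noisy consensus with unit gains on the directed cubic lattice of side $N$ and dimension $D\ge2$. The known logarithmic variance in 2D and bounded variance in 3D assume that the whole front boundary has access to the leader. We ask what happens when only $k$ optimally placed followers have such access, with a fixed gain. For $k=1$, the average variance grows as $\sqrt N$ in every dimension. For every $D\ge3$, order $\sqrt N$ informed followers are necessary and sufficient to keep the average variance bounded, and order $N^2$ to keep the largest variance bounded. In 3D, the optimal average tends to $0.3323\ldots$ for $\sqrt N\ll k\ll N$ and to $0.2527\ldots$ for $N\ll k\ll N^3$. We also find the thresholds for higher moments of the variance profile and, when informed followers track the leader exactly, the crossover function for $k$ of order $\sqrt N$.

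## I. Introduction

In a leader-follower formation, most agents measure only their position relative to their neighbors. A few *informed* followers also measure their position relative to the leader. Disturbances make the followers stray from the desired trajectory, and their steady-state variance measures how far.

Lin [1] computed this variance for directed lattices, in which each follower observes one predecessor along each axis. It grows as a square root in 1D, grows logarithmically in 2D, and is bounded in 3D. The last two laws agree with those of undirected lattices [2], [3], but they are obtained with different resources. An undirected lattice needs only one informed follower to attain them. In [1], every follower on the $D$ front sides of the lattice is informed, about $DN^{D-1}$ in all. We ask how many of these connections are needed, and where they should go.

This is a leader selection problem. For undirected networks, it has been studied through greedy algorithms, convex relaxation, supermodularity, and effective resistance [4]–[7]. For directed networks, there are optimization methods [8] and spectral formulas for the performance of a given graph [9]. Fluctuations of the collective mode in rooted directed lattices are treated in [10]. We know of no earlier result on how the optimal variance of a directed lattice with $D\ge2$ depends on the number of informed followers.

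The paper makes three contributions. We determine the optimal $p$th moment of the variance profile up to constants, for all $1\le p<\infty$ and $1\le k\le N$. We find exact asymptotics for the optimal average variance, which has two plateaus when $D\ge3$. We also determine the optimal worst-case variance up to an additive constant for $N\le k\le N^2$. In 3D, the number of informed followers in [1] turns out to have the right order for bounding the worst variance, but to be too large by a factor of order $N^{3/2}$ for bounding the average.

Section II states the results and explains them in terms of random walks. Section III contains the proofs, and Section IV concludes.

## II. Directed lattices with few informed followers

### A. Lattice model

Fix $D\ge2$ and index the followers by $\Lambda=\{0,\dots,N-1\}^D$. Let $S\subseteq\Lambda$ be the set of informed followers. The deviation $x_v$ of follower $v$ from its desired trajectory obeys

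$$\dot x_v=-\sum_{i:\,v_i>0}(x_v-x_{v-e_i})-g\,\mathbf 1_S(v)\,x_v+d_v, \tag{1}$$

where the $d_v$ are independent white noises of unit intensity. The gain $g\in(0,\infty]$ is fixed, and $g=\infty$ means that $x_v\equiv0$ on $S$. Finite and infinite gains correspond to the noise-corrupted and noise-free formulations of [5]. The corner $0$ observes no other follower, so we always require $0\in S$.

Let $V_v$ be the steady-state variance of $x_v$, and define

$$\Pi_p(N,k)=\min_{0\in S,\ |S|\le k}\Big(N^{-D}\sum_{v\in\Lambda}V_v^p\Big)^{1/p}.$$

Thus $\Pi_1$ is the optimal average variance. For $p=\infty$, the objective is $\max_vV_v$.

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $D$, $g$, and $p$. Limits are taken as $N\to\infty$, and $a\ll b$ means $a/b\to0$.

The system of [1], with side $N-1$, is the case $g=\infty$ and $S=\{v:\min_iv_i=0\}$. Denote its average variance $N^{-D}\sum_vV_v$ by $\Pi_\partial$. With $I_0$ the modified Bessel function, put

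$$u_t=e^{-2t}I_0(2t),\qquad G_D=\int_0^\infty u_t^D\,dt\quad(D\ge3).$$

Watson's integral [11] gives $G_3=0.2527\ldots$.

**Lemma 1.** *We have $\Pi_\partial=\frac1{4\pi}\ln N+O(1)$ for $D=2$, and $\Pi_\partial\to G_D$ for $D\ge3$. With only the corner informed,*

$$\Pi_1(N,1)\sim\frac{2D}{4D^2-1}\sqrt{\frac N\pi}.$$

The proof is in Section III-A. The orders of $\Pi_\partial$ are those of [1]. With a single informed follower, the benefit of dimension disappears, and the directed lattice is much worse than the undirected one.

### B. Number of informed followers

**Proposition 1.** *Let $1\le p<\infty$. For all large $N$, uniformly in $1\le k\le N$,*

$$\Pi_p(N,k)\asymp\Pi_\partial+\sqrt N\,\rho_p(k),\qquad
\rho_p(k)=\begin{cases}k^{-1},&p<2D-2,\\ k^{-1}(\ln 2k)^{1/p},&p=2D-2,\\ k^{-1/2-(D-1)/p},&p>2D-2.\end{cases}$$

See Section III-E for the proof. For $D\ge3$, the least $k$ that keeps $\Pi_p$ bounded therefore has order

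$$\sqrt N,\qquad \sqrt N(\ln N)^{1/p},\qquad N^{p/(p+2D-2)}$$

in the three cases. In particular, the threshold for the average does not depend on the dimension. In 2D, order $\sqrt N/\ln N$ informed followers are necessary and sufficient for an average variance of $O(\ln N)$.

### C. Average variance

Set $\gamma_2=0$, and $\gamma_D=\frac1{4\pi(D-2)}$ for $D\ge3$.

**Proposition 2.** *For every fixed $g\in(0,\infty]$, the following hold.*

1. *If $\sqrt N\ll k\ll N$, then $\Pi_1=\Pi_\partial+\gamma_D+o(1)$.*
2. *Let $D\ge3$. If $N\ll k\ll N^D$, then $\Pi_1\to G_D$. If $k/N$ stays bounded, then $\liminf\Pi_1>G_D$.*

The proof is in Section III-F.

We next describe the descent to the first plateau. Let $Z$ be standard normal. For $\kappa\ge0$, define

$$H(z,\lambda)=\frac{D-1}{4\sqrt\pi}\int_0^{1-z}s^{D-5/2}\;\mathbb E\big(\lambda-\kappa\sqrt{2s}\,|Z|\big)_+^2\,ds,$$

$$\Psi_D(\kappa)=\inf\Big\{D\int_0^1\phi(z)\,H\Big(z,\frac1{\phi(z)}\Big)dz\ :\ \phi>0,\ D\int_0^1\phi\le1\Big\}. \tag{2}$$

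Here $\phi$ is the density of informed followers along each of the $D$ edges of the cube that meet at the corner.

**Proposition 3.** *Let $g=\infty$, $k\to\infty$, and $k/\sqrt N\to\kappa\in[0,\infty)$. Then*

$$\Pi_1(N,k)=\Pi_\partial+\gamma_D+\big(\Psi_D(\kappa)+o(1)\big)\frac{\sqrt N}{k},$$

*and this value is attained asymptotically by sets contained in those edges. For $\kappa=0$, the optimal density is proportional to $(1-z)^{(2D-3)/4}$, and*

$$\Psi_D(0)=\frac{8D^2(D-1)}{\sqrt\pi\,(2D-3)(2D+1)^2}.$$

The proof, in Section III-G, borrows the notion of a point density from quantization theory [12]. Table I collects the 3D results.

**Table I.** Optimal average variance of the 3D lattice, to leading order.

| Informed followers | $\Pi_1(N,k)$ |
|---|---|
| $k=1$ | $\frac6{35}\sqrt{N/\pi}$ |
| $1\ll k\ll\sqrt N$, with $g=\infty$ | $\frac{48}{49k}\sqrt{N/\pi}$ |
| $\sqrt N\ll k\ll N$ | $G_3+\frac1{4\pi}=0.3323\ldots$ |
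| $N\ll k\ll N^3$ | $G_3=0.2527\ldots$ |

### D. Worst-case variance

**Proposition 4.** *For every $D\ge2$ and fixed $g$, uniformly in $N\le k\le N^2$,*

$$\Pi_\infty(N,k)=\frac1{4\pi}\ln\frac{N^2}k+O(1).$$

*For $D=2$, the same formula holds for $\Pi_1$. If $g=\infty$ and $1\ll k\le N$, then for every $D\ge2$,*

$$\Pi_\infty(N,k)\sim\max\Big\{\sqrt{\frac{DN}{\pi k}},\ \frac{\ln N}{4\pi}\Big\}.$$

Section III-H contains the proof. Since $\Pi_\infty$ is nonincreasing in $k$, it stays bounded exactly when $k/N^2$ stays away from zero.

### E. Connections with random walks

Let $Y^1,\dots,Y^D$ be independent Poisson processes of unit rate, and set $X_t^i=(v_i-Y^i_t)_+$. Kill this walk at rate $g$ while it is in $S$, or immediately if $g=\infty$. The system matrix of (1) is the generator of the killed walk, so the integral formula for the covariance gives

$$V_v=\int_0^\infty\sum_y\mu_t(y)^2\,dt,\qquad \mu_t(y)=\mathbb P(X_t=y,\ \text{alive at time }t). \tag{3}$$

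Enlarging $S$ or increasing $g$ can only decrease $\mu_t$.

For $A\subseteq\{1,\dots,D\}$, define the *face*

$$\Lambda_A=\{y\in\Lambda: y_i>0\text{ exactly when }i\in A\}.$$

We call it an *edge* if $|A|=1$, a *plane* if $|A|=2$, and the *interior* if $|A|=D$. Let $V_v^A$ be the part of (3) with $y\in\Lambda_A$, and put

$$\bar V_j=N^{-D}\sum_v\sum_{|A|=j}V_v^A.$$

For $j\ge1$, let $W_j$ be the value of $\bar V_j$ when $S=\{0\}$. Then $\bar V_j\le W_j$ for every $S$, and $W_D=\Pi_\partial$.

The walk descends through faces of decreasing dimension. A typical walk spends time of order $N$ on a $j$-dimensional boundary face, spread over about $N^{j/2}$ sites. Edges thus contribute order $\sqrt N$ to (3), planes contribute a constant, and higher boundary faces contribute little. The two transitions in Table I remove the edge and plane contributions in turn. Three lemmas make this precise.

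For integers $1\le\ell,\ell'\le N$, let $S(\ell,\ell')$ consist of the corner, the edge sites whose nonzero coordinate is a multiple of $\ell$, and the plane sites whose first nonzero coordinate is a multiple of $\ell'$. Then

$$|S(\ell,\ell')|\le1+D\Big\lfloor\frac{N-1}\ell\Big\rfloor+\binom D2N\Big\lfloor\frac{N-1}{\ell'}\Big\rfloor. \tag{4}$$

**Lemma 2.** *Let $S=S(\ell,\ell')$, and let $m_2$ be the second largest coordinate of $v$.*

- *(a) For an edge, $V_v^A\le C\ell/\sqrt{\ell+m_2}$. If $g=\infty$, then also $V_v^A\le\sqrt{\ell/\pi}$.*
- *(b) For a plane, $V_v^A\le\frac1{4\pi}\ln(1+\min\{\ell',m_2\})+C$.*
- *(c) For a plane, $D\ge3$, and $1\le p<\infty$,*
$$N^{-D}\sum_v(V_v^A)^p\le C\int_0^1\ln^p\Big(1+\frac{C\ell'}{Ns}\Big)ds.$$
- *(d) For each $v$, all faces except one edge and one plane satisfy $V_v^A\le C$.*
- *(e) If $\ell\ll N$, then $\bar V_0\to0$.*

**Lemma 3.** *There is $c_0>0$ with the following property. Let $|S|\le k$ and $|A|=j\in\{1,2\}$, with $j<D$. Put $L=c_0\min\{N^j/k,N\}$, and assume $L\ge1/c_0$. Fix the coordinates of $v$ outside $A$, with maximum $m\le\min\{N/8,c_0L^2\}$. Then, for at least $cN^j$ choices of the remaining coordinates,*

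$$V_v^A\ge cL\,(m+L)^{-j/2}.$$

**Lemma 4.** *The following hold uniformly over sets with $|S|\le k$.*

- *(a) If $D\ge3$ and $k\ll N^D$, then $\bar V_D\to G_D$.*
- *(b) If $D=2$ and $k\le N^2$, then $\bar V_2\ge\frac1{4\pi}\ln\min\{N,N^2/k\}-C$.*
- *(c) If $k\ll N$, then $\bar V_2=W_2-o(1)$.*

These lemmas are proved in Sections III-B to III-D.

## III. Proofs

We first collect some estimates. Let $Y$ be a unit-rate Poisson process, and write

$$q_t(n)=\mathbb P(Y_t=n),\qquad\alpha_t(n)=\sum_{m<n}q_t(m)^2,\qquad\beta_t(n)=\mathbb P(Y_t\ge n).$$

We use the standard facts

$$\max_nq_t(n)\le C(1+t)^{-1/2},\qquad \alpha_t(\infty)=u_t=(4\pi t)^{-1/2}\big(1+O(1/t)\big).$$

Together with the law of large numbers, they show that, if $t/N\to s>0$ and $n/N\to a\ne s$, then

$$\sqrt N\,\alpha_t(n)\to(4\pi s)^{-1/2}\,\mathbf 1\{s<a\},\qquad\beta_t(n)\to\mathbf 1\{s>a\}. \tag{5}$$

Let $\nu_t\ge\mu_t$ be the law of $X_t$ without killing. The coordinates are independent, so

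$$\sum_{y\in\Lambda_A}\nu_t(y)^2=\prod_{i\in A}\alpha_t(v_i)\prod_{i\notin A}\beta_t(v_i)^2\le u_t^{|A|},\qquad\max_{\Lambda_A}\nu_t\le C(1+t)^{-|A|/2}. \tag{6}$$

Let $\sigma_A$ be the first time at which all coordinates outside $A$ vanish. For fixed $v$, it is the maximum of independent gamma variables, the $i$th having mean and variance $v_i$. We set $\sigma_A=0$ for the interior.

Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ when $v$ is uniform on $\Lambda$. Summing over $v_i$ gives

$$\bar{\mathbb P}(X_t^i=n)\le\frac{\mathbb P(Y_t<N)}N\quad(n\ge1),\qquad\bar{\mathbb P}(X_t^i=0)\le\frac{1+t}N. \tag{7}$$

In particular, for $|A|<D$,

$$\bar{\mathbb P}\big((1+\sigma_A)/N\le s\big)\le s. \tag{8}$$

Every holding time has rate at most $D$. Hence, for any initial distribution,

$$\mathbb P(X\text{ visits }y\text{ by time }t)\le C\int_0^{t+1}\mathbb P(X_s=y)\,ds. \tag{9}$$

Let $B$ be the event that $X$ visits a site of $S$ having at least two positive coordinates. Since $\int_0^\infty\mathbb P(Y_t<N)\,dt=N$, (7) and (9) give

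$$\bar{\mathbb P}(B)\le C|S|/N. \tag{10}$$

### A. Proof of Lemma 1

Let $\bar\alpha_t$ and $\bar\beta_t$ be the averages of $\alpha_t(n)$ and $\beta_t(n)^2$ over $0\le n<N$. By (6),

$$W_j=\binom Dj\int_0^\infty\bar\alpha_t^{\,j}\,\bar\beta_t^{\,D-j}\,dt.$$

Times $t>2N$ contribute $O(e^{-cN})$, because $\bar\alpha_t\le\mathbb P(Y_t<N)$. Also, $\bar\beta_t\le\min\{1,(1+t)/N\}$, and

$$0\le u_t-\bar\alpha_t\le\sum_mq_t(m)^2\,\frac{m+1}N\le\frac{C\sqrt{1+t}}N.$$

It follows that $0\le u_t^2-\bar\alpha_t^2\le C/N$, and so

$$\int_0^T\bar\alpha_t^2\,dt=\frac1{4\pi}\ln T+O(1),\qquad1\le T\le2N. \tag{11}$$

This gives $\Pi_\partial$ for $D=2$. For $D\ge3$, dominated convergence gives $W_D\to G_D$, and $W_j\to0$ for $2<j<D$.

For $j\le2$ and $j<D$, substitute $t=Ns$. The function $N^{j/2}\bar\alpha_t^{\,j}\bar\beta_t^{\,D-j}$ is uniformly bounded for $0\le s\le2$. Thus (5) yields

$$W_j\sim\binom Dj\frac{N^{1-j/2}}{(4\pi)^{j/2}}\int_0^1(1-s)^j\,s^{D-3j/2}\,ds.$$

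Evaluating the integral gives $W_1\sim\frac{2D}{4D^2-1}\sqrt{N/\pi}$, and $W_2\to\gamma_D$ for $D\ge3$. In every dimension, therefore,

$$\sum_{j\ge2}W_j=\Pi_\partial+\gamma_D+o(1). \tag{12}$$

Finally, the corner contributes at most the expected time spent alive there, which is at most $1/g$. ∎

### B. Proof of Lemma 2

The walk is alive in $\Lambda_A$ during an interval that starts at $\sigma_A$. Call its length $\zeta_A$, which may be zero. Using $\mu_t^2\le\nu_t\mu_t$ and (6),

$$V_v^A\le C\,\mathbb E\int_{\sigma_A}^{\sigma_A+\zeta_A}(1+t)^{-|A|/2}\,dt. \tag{13}$$

On an edge, the moving coordinate reaches its next multiple of $\ell$ in mean time at most $\ell$. The walk has then either left the face, or is killed before its next jump with probability at least $(1+2/g)^{-1}$. So the conditional mean of $\zeta_A$, given the past at $\sigma_A$, is at most $C\ell$. On a plane, it is at most $C\ell'$ by the same argument. The integral in (13) is concave and increasing in $\zeta_A$, so we may replace $\zeta_A$ by these bounds.

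*(a)* We obtain $V_v^A\le C\ell\,\mathbb E(\ell+\sigma_A)^{-1/2}$. Some coordinate outside $A$ is at least $m_2$, so $\mathbb P(\sigma_A<m_2/2)\le e^{-cm_2}$. This gives the first bound.

Now let $g=\infty$. By [1, Lemma 1], the $n$th follower of a directed string has variance

$$n\binom{2n}n4^{-n}, \tag{14}$$

which is at most $\sqrt{n/\pi}$ and asymptotic to it. Condition on the time and site at which the walk enters the edge. This expresses $\mu$ on the edge as a mixture, of total weight at most one, of time-shifted string solutions with $n<\ell$. Convexity of the squared $L^2$ norm gives the second bound.

*(b)* The walk leaves the plane when either moving coordinate vanishes. Hence $\mathbb E\zeta_A\le C\min\{\ell',m_2\}$. For $T\ge1$, (6) gives

$$V_v^A\le\int_0^Tu_t^2\,dt+\frac CT\,\mathbb E\zeta_A.$$

Take $T=1+\min\{\ell',m_2\}$.

*(c)* By (13), $V_v^A\le C\,\mathbb E\ln\big(1+C\ell'/(1+\sigma_A)\big)$. Apply Jensen's inequality and (8).

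*(d)* The corner contributes at most $1/g$, and a face with $|A|\ge3$ contributes at most $G_3$. Relabel the coordinates so that $v_1\ge\dots\ge v_D$. For any edge or plane other than $A=\{1\}$ and $A=\{1,2\}$, there are $i\in A$ and $i'\notin A$ with $n:=v_i\le v_{i'}$. By (6),

$$V_v^A\le C\int_0^\infty(1+t)^{-1/2}\,\beta_t(n)\big(1-\beta_t(n)\big)\,dt.$$

Chebyshev's inequality for the $n$th jump time gives $\beta_t(n)(1-\beta_t(n))\le\min\{1,n/(t-n)^2\}$. Splitting at $t=n/2$ shows that the integral is bounded uniformly in $n$.

*(e)* Let $R$ be the distance from the corner at which the unkilled walk first lies on an edge, with $R=0$ if $v=0$. Under $\bar{\mathbb P}$, the ratio $R/N$ converges in law to the gap between the two largest of $D$ independent uniform variables on $[0,1]$. This gap is almost surely positive. For finite $g$, it follows that

$$\bar V_0\le g^{-1}\,\bar{\mathbb E}(1+g)^{-\lfloor R/\ell\rfloor}\to0.$$

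For $g=\infty$, we have $\bar V_0=0$. ∎

### C. Proof of Lemma 3

Choose the coordinates in $A$ independently and uniformly from the integers in $[N/2,N)$. Put $T=m+2L$, so that $T\le N/4$ if $c_0\le1/16$. Consider three bad events.

1. A coordinate in $A$ vanishes by time $T$. By Chebyshev's inequality, this has probability at most $C/N\le Cc_0$.
2. $\sigma_A>m+L$. This has probability at most $Dm/L^2\le Dc_0$.
3. By time $T$, the walk visits some $y\in S$ whose coordinates in $A$ are positive.

For the third event, fix such a site $y$. At any time, the coordinates in $A$ agree with those of $y$ with probability at most $CN^{-j}$, independently of the other coordinates. Consider the expected time before $T+1$ during which the other coordinates agree with those of $y$. If these are not all zero, it is at most $1$. If they are all zero, it is

$$\mathbb E(T+1-\sigma_A)_+\le2L+1+\sqrt m\le4L.$$

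By (9), the third event has probability at most $CkL/N^j\le Cc_0$.

Choose $c_0$ so that the three probabilities sum to at most $1/8$. By Markov's inequality, for at least half of the starting points, the union of the bad events has probability at most $1/4$.

Fix such a starting point and a time $t\in[m+L,T]$. With probability at least $1/2$, the walk is alive in $\Lambda_A$ and $|Y_t^i-t|\le\sqrt{8t}$ for all $i\in A$. This confines it to at most $Ct^{j/2}$ sites. The Cauchy–Schwarz inequality gives $\sum_{y\in\Lambda_A}\mu_t(y)^2\ge ct^{-j/2}$, and we integrate over $t$. ∎

### D. Proof of Lemma 4

We have $\nu_t^2-\mu_t^2\le2\nu_t(\nu_t-\mu_t)$. By (6), killing therefore reduces the averaged integrand on $\Lambda_A$ by at most

$$C(1+t)^{-|A|/2}\;\bar{\mathbb P}(X_t\in\Lambda_A,\ X\text{ visits }S\text{ by time }t). \tag{15}$$

A walk in the interior has visited only interior sites. For that face, (7) and (9) bound the probability in (15) by $\min\{1,Ck(1+t)N^{-D}\}$. Dominated convergence proves (a).

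For $D=2$, (15) is at most $Ck/N^2$. Integrating up to $T=\min\{N,N^2/k\}$ and using (11) proves (b). Integrating up to $2N$ proves (c) for $D=2$.

For a plane with $D\ge3$, the probability in (15) is at most $(1+t)/N$ by (7), and at most $Ck/N$ by (10). It is thus at most $C\sqrt{k(1+t)}/N$. The total loss up to time $2N$ is $O(\sqrt{k/N})$, and later times contribute $O(e^{-cN})$. ∎

### E. Proof of Proposition 1

Put $\ell_0=N/k$ and

$$\Sigma(M)=N^{1-D}\sum_{0\le m\le M}(m+1)^{D-2}\,\frac{\ell_0^{\,p}}{(m+\ell_0)^{p/2}}.$$

Comparison with an integral shows that $\Sigma(M)\asymp(\sqrt N\rho_p(k))^p$ whenever $M\asymp N$.

For the upper bound, take $S(\ell,N)$ with $\ell=\min\{N,\lceil2DN/k\rceil\}$. By (4), it has at most $k$ sites. The fraction of followers with $m_2=m$ is at most $C(m+1)^{D-2}N^{1-D}$. Lemma 2(a) therefore gives, for each edge,

$$N^{-D}\sum_v(V_v^A)^p\le C\,\Sigma(N). \tag{16}$$

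By Lemma 2(b)–(d), the other faces contribute $O(\Pi_\partial)$ to $\Pi_p$.

For the lower bound, Lemma 4 gives $\Pi_p\ge\Pi_1\ge c\,\Pi_\partial$. We may thus assume that $\sqrt N\rho_p(k)\ge1$, which forces $\ell_0\ge N^{c}$. Lemma 3 with $j=1$ gives

$$\Pi_p^p\ge c\,\Sigma(M),\qquad M=\min\{N/8,\ c_0^3\ell_0^2\}.$$

If $k\le\sqrt N$, then $M\asymp N$ and we are done. This covers all cases with $p<2D-2$.

Otherwise $M\asymp\ell_0^2$. For $p>2D-2$, the terms with $m\le\ell_0$ already have the required order. For $p=2D-2$, our assumption gives $k=N^{1/2+o(1)}$. Then $\ln(M/\ell_0)\asymp\ln k$, and $\Sigma(M)$ again has the required order. ∎

### F. Proof of Proposition 2

In part 1, the lower bound follows from Lemma 4(a),(c) and the limits in Section III-A. For the upper bound, use the set from Section III-E. The edges contribute $O(\sqrt N/k)=o(1)$ by (16). The corner contributes $o(1)$ by Lemma 2(e). The remaining faces are bounded by (12).

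In part 2, first let $N\ll k\ll N^D$. Lemma 4(a) gives the lower bound. For the upper bound, take $S(1,\ell')$ with $\ell'=\lceil D^2N^2/k\rceil\ll N$. By (4), it has at most $k$ sites for large $N$. The edge, plane, and corner contributions tend to zero by Lemma 2(a),(c),(e), and $\sum_{j\ge3}W_j\to G_D$.

Finally, let $k\le KN$ with $K\ge1$ fixed. Apply Lemma 3 with $j=2$ and budget $KN$, so that $L=c_0N/K$. It gives $\bar V_2\ge c/K$ for large $N$. Since $\bar V_D\to G_D$, we obtain $\liminf\Pi_1\ge G_D+c/K$. ∎

### G. Proof of Proposition 3

Put $\ell=N/k$, so that $\ell\ll N$ and $\ell/\sqrt N$ is bounded below. In the first two steps, $S$ contains only edge sites and the corner.

*Step 1: one edge site.* Consider the first edge, and write $\sigma=\sigma_{\{1\}}$ and $v'=(v_2,\dots,v_D)$. Let $ye_1\notin S$, and let $y+r$ be the next informed position on that edge, or $N$ if there is none. The walk is alive at $ye_1$ at time $t$ exactly when

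$$Y^1_t=v_1-y,\qquad\sigma\le t,\qquad Y^1_t-Y^1_\sigma<r.$$

The contribution of this site to $\bar V_1$ is therefore

$$h(y,r)=\frac1N\sum_{n<N-y}\bar{\mathbb E}\int_0^\infty\mathbb P\big(Y^1_t=n,\ \sigma\le t,\ Y^1_t-Y^1_\sigma<r\ \big|\ v'\big)^2\,dt.$$

We claim that, for each fixed $K$,

$$\frac{N^{3/2}}\ell\,h(y,r)-\partial_\lambda H\Big(\frac yN,\frac r\ell\Big)\to0\quad\text{uniformly for }1\le y<N,\ 1\le r\le K\ell. \tag{17}$$

As $\partial_\lambda H$ is continuous, it suffices to consider sequences with $y/N\to z$ and $r/\ell\to\lambda$. We may take $\lambda>0$, since $h$ is nondecreasing in $r$ and $\partial_\lambda H(z,0)=0$.

Fix $0<\eta<1$. The process $Y^1$ is independent of $\sigma$. By Poisson tail bounds, the probability in the definition of $h$ lies between the two quantities

$$q_t(n)\,\mathbb P\big(t-(1\pm\eta)r\le\sigma\le t\mid v'\big),$$

up to an error $\delta=e^{-c(\eta)r}$. All three probabilities are at most $q_t(n)$, whose integral over $t$ is $1$. The resulting error in $h$ is at most $2\delta$, which is negligible. Since we can let $\eta\to0$ at the end, it is enough to prove (17) for

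$$\tilde h(y,r)=\frac1N\,\bar{\mathbb E}\int_0^\infty\alpha_t(N-y)\,\mathbb P(t-r\le\sigma\le t\mid v')^2\,dt=\frac1N\,\bar{\mathbb E}\int_J\alpha_t(N-y)\,dt.$$

Here $\sigma'$ is a conditionally independent copy of $\sigma$ given $v'$, and $J=[\sigma,\sigma+r]\cap[\sigma',\sigma'+r]$. The length of $J$ is $(r-|\sigma-\sigma'|)_+$.

With probability tending to one, both $\sigma$ and $\sigma'$ are determined by the largest coordinate of $v'$. The central limit theorem gives

$$\Big(\frac\sigma N,\ \frac{\sigma-\sigma'}{\sqrt N}\Big)\Rightarrow\big(s,\sqrt{2s}\,Z\big),$$

where $s$ has density $(D-1)s^{D-2}$ on $[0,1]$ and is independent of $Z$. Using (5), $r\ll N$, and $\sqrt N/\ell\to\kappa$, we find

$$\frac{\sqrt N}\ell\int_J\alpha_t(N-y)\,dt\ \Rightarrow\ \frac{\mathbf 1\{s<1-z\}}{\sqrt{4\pi s}}\big(\lambda-\kappa\sqrt{2s}\,|Z|\big)_+.$$

The left side is at most $CK\sqrt{N/(1+\sigma)}$, which is bounded in $L^{3/2}$ by (8). The expectations therefore converge. The expectation of the right side is $\partial_\lambda H(z,\lambda)$, which proves (17).

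*Step 2: a whole edge.* The informed sites divide $[0,N]$ into gaps. Suppose that all gaps have length at most $K\ell$. Define $\phi(z)=\ell/b$ when $Nz$ lies in a gap of length $b$. Then $k\int_0^1\phi$ is the number of gaps.

Within a gap of length $b$, the variable $r$ runs from $1$ to $b-1$. The corresponding Riemann sum of $\partial_\lambda H$ is $\ell H(z,b/\ell)+o(b)+O(1)$, uniformly for $Nz$ in the gap. There are $O(k)=o(N)$ gaps. By (17), the edge contributes

$$\frac{\sqrt N}k\Big(\int_0^1\phi\,H(z,1/\phi)\,dz+o(1)\Big). \tag{18}$$

The function $H(z,\cdot)$ is convex and vanishes at zero. Hence $\phi H(z,1/\phi)$ is convex and nonincreasing in $\phi$. In particular, if the budget $1$ in (2) is replaced by a positive variable, the infimum is a finite convex function of that variable, and so is continuous.

*Step 3: upper bound.* For each $\varepsilon>0$, the integrand in (2) is bounded and uniformly continuous on $\{\phi\ge\varepsilon\}$. By this and Step 2, the infimum is approached by continuous positive functions on $[0,1]$ with $D\int\phi<1$.

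Given such a function, inform the sites $\lfloor Nz_i\rfloor$ on each edge, where $z_i<1$ and $k\int_0^{z_i}\phi=i$. This uses at most $k$ sites for large $N$. The associated step functions converge to $\phi$ on $[0,1)$, so (18) and (12) give the upper bound.

*Step 4: lower bound.* Let $S$ be any set with $|S|\le k$. By Lemma 4, faces of dimension at least two contribute at least $\Pi_\partial+\gamma_D-o(1)$. This error is $o(\sqrt N/k)$.

Add to $S$ the multiples of $\lceil\ell/\varepsilon\rceil$ on every edge. This adds at most $D\varepsilon k$ sites, makes all gaps at most $2\ell/\varepsilon$, and does not increase $\bar V_1$.

Next, remove all informed sites that have two or more positive coordinates. Such sites can only be visited before the walk enters an edge. After entry, its expected lifetime is at most $2\ell/\varepsilon$. Arguing as in (15) and (13), the removal increases the contribution of an edge by at most

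$$\frac{C\ell}\varepsilon\,\bar{\mathbb E}\big[\mathbf 1_B\,(1+\sigma)^{-1/2}\big]\le\frac C\varepsilon\,\frac{\ell}{\sqrt N}\Big(\frac kN\Big)^{1/3}=o\Big(\frac{\sqrt N}k\Big).$$

Here we used Hölder's inequality, (8), and (10).

Formula (18) now applies to each edge, with densities satisfying $\sum_{i=1}^D\int\phi_i\le1+2D\varepsilon$ for large $N$. By convexity, replacing them by their average does not increase the cost. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the lower bound.

*Step 5: the case $\kappa=0$.* Here $H(z,\lambda)=\lambda^2w(z)$, with

$$w(z)=\frac{D-1}{2\sqrt\pi\,(2D-3)}\,(1-z)^{D-3/2}.$$

By the Cauchy–Schwarz inequality, $D\int w/\phi\ge D^2\big(\int\sqrt w\big)^2$. Equality holds when $\phi\propto\sqrt w$ and $D\int\phi=1$. Evaluating the integral gives $\Psi_D(0)$. ∎

### H. Proof of Proposition 4

The followers with $v_3=\dots=v_D=0$ form an autonomous 2D system. By Lemma 4(b), for $k\le N^2$,

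$$\Pi_\infty\ge\frac1{4\pi}\ln\min\{N,N^2/k\}-C. \tag{19}$$

For $D=2$, the same bound holds for $\Pi_1$.

For $N\le k\le N^2$, take $\ell=4D$ and $\ell'=\min\{N,\lceil D^2N^2/k\rceil\}$. By (4), $|S(\ell,\ell')|\le k$ for large $N$. Lemma 2(a),(b),(d) gives $V_v\le\frac1{4\pi}\ln(N^2/k)+C$ for every $v$. This proves the first two assertions.

Now let $g=\infty$ and $1\ll k\le N$. The edges contain at least $D(N-1)-k$ uninformed followers, in at most $k+D$ runs. Some run therefore has length

$$n\ge(1-o(1))\frac{DN}k-1.$$

Its last follower has variance (14). Together with (19), this gives the lower bound.

For the upper bound, take $S(\ell,N)$ with $\ell=\lceil DN/(k-1)\rceil$. By Lemma 2(a),(b),(d),

$$V_v\le\begin{cases}\sqrt{\ell/\pi}+\frac1{2\pi}\ln\ell+C,&m_2\le\ell^2,\\[2pt]\frac1{4\pi}\ln N+C,&m_2>\ell^2.\end{cases}$$

Both expressions are at most $1+o(1)$ times the claimed maximum. ∎

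## IV. Conclusions

The favorable variance laws of directed lattices depend on access to the leader, because the random walk that governs the variance is funneled onto the planes and edges of the formation. For $D\ge3$, order $\sqrt N$ informed followers on the edges keep the average variance bounded. Matching the average of the fully informed boundary requires $k/N\to\infty$, and bounding every follower's variance requires order $N^2$. None of these three thresholds depends on $D$.

We have not determined the limiting average when $k/N$ tends to a positive constant, nor the analogue of the crossover function (2) for a finite gain $g$.
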